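# Stopping Tests for Lipschitz Monotone Equations: Evaluations versus Distance in Absolute Norms

Claude

*Autonomous unpublished manuscript*

**Abstract :** Methods for monotone equations are analysed with the Euclidean norm of the residual, but are often stopped with a weaker norm. We ask how many evaluations this can save, and at what price. Let $F$ be monotone and $L$-Lipschitz on Euclidean $\mathbb R^n$, with a zero within distance $D$ of the initial point. We seek a point within distance $R\ge 2D$ of the initial point at which $\|F\|_X\le\varepsilon\le LD$. The norm $\|\cdot\|_X$ is scaled to have maximum $1$ on the Euclidean unit sphere. For every absolute norm and $n\ge LD/\varepsilon$, the deterministic worst-case number of evaluations has order $LD^2/(R\varepsilon)+k$, up to logarithmic factors in the second term. Here $k$ is given by the Bernstein numbers of the norm. The first term is necessary for every norm, so in such dimensions the iterates of a hyperplane projection method cannot pass any of these tests faster than order $LD/\varepsilon$ in the worst case. Our upper bounds are independent of $n$ for a given $k$ and count evaluations only. They extend to convex constraints when a normal vector is added to the residual.

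**Keywords :** monotone equations; projection method; stopping criterion; evaluation complexity; Bernstein numbers

**2020 Mathematics Subject Classification :** 47H05; 65H10; 90C56; 90C60

# 1 Introduction

Derivative-free projection methods are a standard tool for large monotone systems. Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. Let $F:\Omega\to\mathbb R^n$ be monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ on $\Omega$. The problem is to find $x^*\in\Omega$ with

$$F(x^*)=0. \tag{1.1}$$

Saddle point problems and fixed point problems for nonexpansive maps take this form. The hyperplane projection technique of Solodov and Svaiter [15] has been combined with many conjugate gradient directions, among them the Hestenes-Stiefel-like direction of Awwal, Kumam, Abubakar and Wakili [2].

The algorithm in [2] is stated with a Euclidean stopping test. Its experiments, with $n$ up to $10^5$, stop instead when $\|F(x_j)\|_\infty\le10^{-6}$. The two norms can differ by a factor $\sqrt n$. This raises our question: *how many evaluations can a weaker stopping test save, and can a projection method collect the saving?*

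The Euclidean test is well understood. Suppose $F$ is $L$-Lipschitz and a solution lies within distance $D$ of the initial point $x_0$. Diakonikolas [7] reached residual $\varepsilon$ with $O(LD/\varepsilon)$ evaluations, up to a logarithm. Yoon and Ryu [18] removed the logarithm and proved a matching lower bound. Cai, Oikonomou and Zheng [6] treated constraints, with a normal vector added to the residual. These upper bounds pass to every weaker norm, and we know of no published improvement that exploits the norm of the test.

Recent work exploits a different mismatch, between the feasible set and the Lipschitz condition. Bullins et al. [4] and Martínez-Rubio and Guzmán [11] minimize Euclidean-Lipschitz convex functions over the $\ell_1$ ball at the rate $1/N$, up to logarithms. Closest to our work are Loginov et al. [9]. By taking extragradient steps from Steiner points, they reduce the weak gap of a Lipschitz monotone variational inequality on the unit $\ell_1$ ball to $L/N^2$, up to logarithms in $N$ and $n$. In these papers the small set is given. Here the solution is only known to lie in a Euclidean ball.

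To state the answer, write $\|\cdot\|$ for the Euclidean norm and let $\|\cdot\|_X$ be a norm with

$$\max_{\|v\|=1}\|v\|_X=1. \tag{1.2}$$

It is *absolute* if it depends only on the moduli of the coordinates. Its Bernstein numbers are

$$b_m=\max_{\dim E=m}\ \min_{v\in E,\ \|v\|=1}\|v\|_X ,$$

with $b_m=0$ for $m>n$. For $0<\varepsilon\le LD$ and $2D\le R\le\infty$, put

$$\eta=\frac{\varepsilon}{LD},\qquad \theta=\frac{LD^2}{R\varepsilon},\qquad \Lambda=\ln\frac{16}{\eta},\qquad k=\max\{m: b_m\ge m\eta\}. \tag{1.3}$$

Since $1=b_1\ge b_2\ge\cdots$, we have $1\le k\le1/\eta$. For $\Omega=\mathbb R^n$, let $N_X(\varepsilon,R)$ be the least number of evaluations with which a deterministic method always finds $z$ with $\|z-x_0\|\le R$ and $\|F(z)\|_X\le\varepsilon$. We prove that, for every absolute norm and $n\ge\theta$,

$$c(\theta+k)-3\ \le\ N_X(\varepsilon,R)\ \le\ C\,(\theta+k\Lambda\ln\Lambda). \tag{1.4}$$

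The lower bound holds for all norms, and for randomized methods if also $n\ge\theta^4$. Thus a weaker test can save a power of $1/\varepsilon$, but only for a method that is allowed to end far from the solution. For arbitrary norms we also give an upper bound in terms of Gaussian width.

Section 2 describes the algorithm and Section 3 analyses it. Section 4 contains the lower bounds and examples. Throughout, $c$ and $C$ are positive universal constants, $B$ is the Euclidean unit ball, and $t_+=\max\{t,0\}$.

# 2 Proposed Algorithm

For a closed convex set $S$, let $P_S$ be the projection and $N_S$ the normal cone. We use that $P_S$ is nonexpansive and that $x-P_S(x)\in N_S(P_S(x))$.

Let $U$ be the unit ball of the norm dual to $\|\cdot\|_X$, so that $\|v\|_X=\max_{u\in U}\langle u,v\rangle$. By (1.2), $U$ is contained in $B$ and contains a unit vector.

We say that a log-concave probability density $\pi$ has *cost* $H$ on a set $Y$ if, for each $u\in Y$, there is a random vector $\xi$ such that:

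- $\xi$ has a positive even density, and $\mathbb E\langle g,\xi\rangle^2\le2$ for all unit vectors $g$;
- the law of $u+\xi$ has relative entropy at most $H$ with respect to $\pi$.

Lemma 3.3 will supply such densities.

**Algorithm 1**

**Step 0.** Choose $M\ge\max\{1,12000\,\theta\}$ and put

$$\lambda=\frac{2400}{\eta\sqrt M},\qquad s_j=\frac{2^{1-2^j}D}{4^j\sqrt M},\qquad \rho_j=2^{-j}\lambda s_j,\qquad \delta_j=18Ls_j^2 .$$

Let $Y_0=\sqrt M B+\lambda U$ and $Y_j=2^{-j}\lambda U$ for $j\ge1$. Choose $\pi_j$ with cost $H_j$ on $Y_j$, and let $T_j=1+\lfloor 8H_j\rfloor$. Set $a_0=x_0$, $w_0=0$ and $j=0$.

**Step 1.** Set $K_j=a_j+s_jY_j$, $S=\Omega\cap K_j$ and $f_1=\pi_j$.

**Step 2.** For $t=1,\dots,T_j$, let $c_t$ be the centroid of $f_t$ and compute

$$p_t=a_j+s_jc_t,\qquad q_t=P_S(p_t),\qquad z_t=P_S\Big(p_t-\frac{F(q_t)-w_j}{L}\Big),$$

$$v_t=L(p_t-z_t)+F(z_t)-F(q_t). \tag{2.1}$$

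Take a unit vector $g_t$ with $v_t=\|v_t\|g_t$, and set

$$f_{t+1}=f_t\,e^{-\ell_t},\qquad \ell_t(y)=\big(1+\tfrac16\langle g_t,y-c_t\rangle\big)_+ . \tag{2.2}$$

**Step 3.** Write $v_t+w_j-F(z_t)=\nu_t+\nu_t'$ with $\nu_t\in N_\Omega(z_t)$ and $\nu'_t\in N_{K_j}(z_t)$, and put $y_t=F(z_t)+\nu_t$. Find weights $\mu_t\ge0$ with sum $1$ such that

$$\sum_t\mu_t\langle y_t-w_j,z_t-u\rangle\le\delta_j\qquad\text{for all }u\in K_j. \tag{2.3}$$

Set $a_{j+1}=\sum_t\mu_tz_t$ and $w_{j+1}=\sum_t\mu_ty_t$.

**Step 4.** If $\delta_j\le\varepsilon^2/(36L)$, put $a=a_{j+1}$ and $w=w_{j+1}$, and return

$$z=P_\Omega\Big(a-\frac{F(a)-w}{2L}\Big),\qquad \nu=2L(a-z)-F(a)+w\in N_\Omega(z). \tag{2.4}$$

**Step 5.** Otherwise increase $j$ by one and go to Step 1.

We call one pass through Steps 1–4 a *stage*. The analysis uses two assumptions.

**Assumption (Ai)** $F$ is monotone and $L$-Lipschitz on $\Omega$ in the Euclidean norm.

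**Assumption (Aii)** Problem (1.1) has a solution $x^*$ with $\|x^*-x_0\|\le D$.

**Remark (Ri)** Step 2 builds an extragradient hyperplane, as in [9]. The projection onto it is replaced by a centre-of-gravity update with soft cuts. Step 3 forms an accuracy certificate in the sense of [13]. The use of stages to pass from a gap to a residual is modelled on recursive regularization [1].

**Remark (Rii)** We count only evaluations of $F$. Centroids, projections and weights are computed from known data, and we make no claim about their running time.

**Lemma 2.1.** *For every $u\in K_j$ there is $t\le T_j$ with $\langle g_t,p_t-u\rangle<6s_j$.*

*Proof.* Write $T=T_j$ and $Z_t=\int f_t$. Each $f_t$ is log-concave. By Grünbaum's inequality for log-concave densities [10], every half-space containing the centroid of $f_t$ has mass at least $Z_t/e$. We have $\ell_t\ge0$ everywhere, and $\ell_t\ge1$ on $\{y:\langle g_t,y-c_t\rangle\ge0\}$. Hence

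$$Z_{t+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_t\le e^{-1/4}Z_t,$$

so $\ln Z_{T+1}\le-T/4$.

Suppose the claim fails for $u=a_j+s_j\tilde u$ with $\tilde u\in Y_j$. Then $\langle g_t,c_t-\tilde u\rangle\ge6$ for all $t$. Take $\xi$ from the definition of cost. By symmetry and the variance bound,

$$\mathbb E\,\ell_t(\tilde u+\xi)\le\tfrac16\,\mathbb E\langle g_t,\xi\rangle_+\le\tfrac{\sqrt2}{12}<\tfrac18 .$$

Let $\varphi$ be the density of $\tilde u+\xi$. Jensen's inequality gives

$$\ln Z_{T+1}=\ln\int\frac{\pi_j}{\varphi}\,e^{-\sum_t\ell_t}\,\varphi\ \ge\ -H_j-\frac T8\ >\ -\frac T4 ,$$

a contradiction. □

# 3 Convergence Analysis

Call $(a,w,\delta)$ a *certificate* if $a\in\Omega$ and

$$\langle y-w,x-a\rangle\ge-\delta\qquad\text{for all }x\in\Omega,\ y\in F(x)+N_\Omega(x). \tag{3.1}$$

This is the enlargement of $F+N_\Omega$ studied in [5]. By monotonicity, $(x^*,0,0)$ is a certificate. Put $\delta_{-1}=0$.

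**Lemma 3.1.** *Under (Ai)-(Aii), each stage is well defined, $(a_{j+1},w_{j+1},\delta_j)$ is a certificate, and*

$$\|w_{j+1}-w_j\|_X\le(\delta_{j-1}+\delta_j)/\rho_j. \tag{3.2}$$

*Proof.* We argue by induction. Let $a=x^*$ if $j=0$, and $a=a_j$ otherwise. Then $(a,w_j,\delta_{j-1})$ is a certificate and $a+\rho_jU\subset K_j$. In particular $\Omega$ meets the interior of $K_j$, so $N_S=N_\Omega+N_{K_j}$ on $S$. Since

$$v_t+w_j-F(z_t)=L(p_t-z_t)-F(q_t)+w_j\in N_S(z_t),$$

the splitting in Step 3 exists.

As $z_t\in S$, nonexpansiveness gives $\|z_t-q_t\|\le\|z_t-p_t\|$. By (2.1), $\|v_t-L(p_t-z_t)\|\le L\|p_t-z_t\|$. Squaring yields

$$\langle v_t,p_t-z_t\rangle\ge\|v_t\|^2/(2L).$$

Given $u\in K_j$, take $t$ from Lemma 2.1. Since $y_t-w_j=v_t-\nu_t'$ and $\langle\nu'_t,z_t-u\rangle\ge0$,

$$\langle y_t-w_j,z_t-u\rangle\le\langle v_t,z_t-u\rangle\le6s_j\|v_t\|-\frac{\|v_t\|^2}{2L}\le\delta_j .$$

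The set $K_j$ is compact and convex, so the minimax theorem provides weights satisfying (2.3).

Next let $x\in\Omega$ and $y\in F(x)+N_\Omega(x)$. Expanding both sides shows that

$$\langle y-w_{j+1},x-a_{j+1}\rangle=\sum_t\mu_t\langle y-y_t,x-z_t\rangle-\sum_t\mu_t\langle y_t-w_j,z_t-a_{j+1}\rangle .$$

The first sum is nonnegative by monotonicity. The second is at most $\delta_j$, by (2.3) with $u=a_{j+1}\in S$. This gives the new certificate.

Finally, apply (2.3) with $u=a-\rho_ju'$, where $u'\in U$, and use the old certificate:

$$\rho_j\langle w_{j+1}-w_j,u'\rangle\le\delta_j-\sum_t\mu_t\langle y_t-w_j,z_t-a\rangle\le\delta_j+\delta_{j-1}.$$

Maximizing over $u'$ proves (3.2). □

**Lemma 3.2.** *Under (Ai)-(Aii), Algorithm 1 stops after at most $C\ln\Lambda$ stages and $C(\ln\Lambda+\sum_jH_j)$ evaluations, the sum being over the stages performed. All evaluation points and the output $z$ lie in $\Omega\cap(x_0+RB)$, and $\|F(z)+\nu\|_X\le\varepsilon$.*

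*Proof.* The test in Step 4 holds once $s_j\le\eta D/26$, and $s_j\le2^{1-2^j}D$. This bounds the number of stages. Stage $j$ uses $2T_j$ evaluations, and (2.4) uses one more.

For $j\ge1$ we have $s_{j-1}^2/s_j=32\cdot4^{-j}s_0$ and $\delta_j\le\delta_{j-1}$. By (3.2), the vector $w$ in Step 4 satisfies

$$\|w\|_X\le\frac{Ls_0}{\lambda}\Big(18+36\cdot32\sum_{j\ge1}2^{-j}\Big)=\frac{1170}{2400}\,\varepsilon<\frac\varepsilon2 .$$

Put $v=F(z)+\nu-w=2L(a-z)+F(z)-F(a)$. The last certificate gives

$$L\|a-z\|^2\le\langle v,a-z\rangle\le\varepsilon^2/(36L).$$

Thus $\|a-z\|\le\varepsilon/(6L)\le D/6$ and $\|v\|\le3L\|a-z\|\le\varepsilon/2$. By (1.2), $\|F(z)+\nu\|_X\le\varepsilon$.

Since $U\subset B$ and $a_{j+1}\in K_j$, every $K_j$ lies within distance $D+\sum_i\rho_i\le D+2\rho_0$ of $x_0$. Also $\rho_0=2400D/(\eta M)\le R/5$. The total distance is therefore at most $7D/6+2R/5\le R$. □

It remains to find densities of small cost. Let $W=\mathbb E\|\xi\|_X$ for a standard Gaussian vector $\xi$. This is the Gaussian width of $U$.

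We say that $U$ has *profile* $(J,\beta_1,\beta_2)$, where $J\subset\{1,\dots,n\}$, if the restriction of every $u\in U$ to the complement of $J$ can be written as $u'+u''$ with $\|u'\|_1\le\beta_1$ and $\|u''\|\le\beta_2$.

**Lemma 3.3.** *Let $r\ge0$, $\tau>0$ and $Y=rB+\tau U$.*

*(i) Some density has cost $r^2/2+\tau W$ on $Y$.*

*(ii) If $U$ has profile $(J,\beta_1,\beta_2)$, some density has cost $r^2+\tau\beta_1+\tau^2\beta_2^2+|J|\ln(1+r+\tau)$ on $Y$.*

*Proof.* Write a point of $Y$ as $x=d+\tau u$, with $\|d\|\le r$ and $u\in U$.

(i) Take $\pi(y)=Z^{-1}(2\pi)^{-n/2}\exp(-\tfrac12\operatorname{dist}(y,\tau U)^2)$, where $Z$ is the normalizing constant and the $\pi$ on the right is the number. McMullen's inequality for the Wills functional [12, 16] states that $\ln Z\le\tau W$. For standard Gaussian $\xi$, the relative entropy equals

$$\ln Z+\tfrac12\mathbb E\operatorname{dist}(x+\xi,\tau U)^2-\tfrac n2\ \le\ \tau W+\tfrac12\mathbb E\|d+\xi\|^2-\tfrac n2\ \le\ \tau W+\tfrac{r^2}2 .$$

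(ii) Take $\pi(y)=\prod_i(2\sigma_i)^{-1}e^{-|y_i|/\sigma_i}$, with $\sigma_i=1+r+\tau$ for $i\in J$ and $\sigma_i=1$ otherwise. Let $\xi$ have independent coordinates with density $\frac12e^{-|t|}$, which have variance $2$. Coordinate $i$ contributes

$$\ln\sigma_i-1+\frac{\mathbb E|x_i+\xi_i|}{\sigma_i}=\ln\sigma_i-1+\frac{|x_i|+e^{-|x_i|}}{\sigma_i}$$

to the relative entropy. For $i\in J$ this is at most $\ln\sigma_i$, because $|x_i|\le r+\tau$. For $i\notin J$ it equals $h(x_i)$, where $h(t)=|t|+e^{-|t|}-1$. The function $h$ is $1$-Lipschitz and $h(t)\le t^2/2$. Hence

$$\sum_{i\notin J}h(x_i)\le\tau\beta_1+\tfrac12(r+\tau\beta_2)^2\le\tau\beta_1+r^2+\tau^2\beta_2^2 .\qquad\square$$

The next lemma connects the algorithm with the Bernstein numbers. We use Kashin's theorem [8]: there is a universal $c_0>0$ such that, for every $m$, the space $\mathbb R^{2m}$ has an $m$-dimensional subspace on which $\|\alpha\|_1\ge c_0\sqrt m\,\|\alpha\|$.

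**Lemma 3.4.** *If $\|\cdot\|_X$ is absolute, then $U$ has a profile with*

$$|J|\le8k,\qquad \beta_1\le C\eta k^{3/2}\ln(ek),\qquad \beta_2\le C\eta k .$$

*Proof.* The dual norm $\|\cdot\|_*$ is also absolute. So $U$ is stable under changing signs and decreasing moduli of coordinates. Put $m=k+1$, $\kappa=4m$ and $\gamma=\eta\sqrt m/c_0$. We first show that

$$\sum_i\min\{1,u_i^2/\gamma^2\}\le\kappa\qquad\text{for all }u\in U. \tag{3.3}$$

Suppose this fails for some $u$. Collecting terms greedily, we find $2m$ disjoint index sets, on each of which the terms sum to a number in $[1,2)$. The restrictions $u^1,\dots,u^{2m}$ of $u$ to these sets are orthogonal and have length at least $\gamma$. For $v=\sum_l\alpha_lu^l/\|u^l\|$, testing against $\sum_l\operatorname{sign}(\alpha_l)u^l\in U$ gives $\|v\|_X\ge\gamma\|\alpha\|_1$. Kashin's theorem then yields $b_m\ge c_0\gamma\sqrt m=m\eta$, contrary to the definition of $k$. This proves (3.3).

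For an index set $I$, put $\psi(I)=\gamma\|\mathbf 1_I\|_*$. The function $\psi$ is subadditive on disjoint sets. By (3.3), $\psi(I)\le1$ implies $|I|\le\kappa$.

Choose $J$ to maximize $|J|-2\kappa\psi(J)$ subject to $\psi(J)\le1$. The maximum is nonnegative, so $|J|\le\kappa\le 8k$ and $\psi(J)\le1/2$. We claim that

$$|I|\le2\kappa\psi(I)\qquad\text{whenever }I\cap J=\emptyset\text{ and }\psi(I)\le1. \tag{3.4}$$

If $\psi(I)\le1/2$, this follows by comparing $J$ with $J\cup I$. Otherwise it follows from $|I|\le\kappa$.

Now fix $u\in U$. Let $u'$ consist of its coordinates outside $J$ with modulus greater than $\gamma$, and let $u''$ consist of the remaining coordinates outside $J$. By (3.3), $\|u''\|\le\gamma\sqrt\kappa$, and $u'$ has at most $\kappa$ nonzero entries.

Let $t_1\ge t_2\ge\cdots$ be the moduli of these entries, and let $I_l$ index the first $l$ of them. Then $t_l\mathbf 1_{I_l}\in U$, so $\psi(I_l)\le\gamma/t_l\le1$. By (3.4), $t_l\le2\kappa\gamma/l$. Summing gives $\|u'\|_1\le2\kappa\gamma(1+\ln\kappa)$. Since $m\le2k$, the stated bounds follow. □

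**Theorem 3.5.** *Assume (Ai)-(Aii), (1.2), $0<\varepsilon\le LD$ and $R\ge2D$. With suitable $M$ and $\pi_j$, Algorithm 1 returns $z\in\Omega$ and $\nu\in N_\Omega(z)$ such that*

$$\|z-x_0\|\le R,\qquad\|F(z)+\nu\|_X\le\varepsilon .$$

*The number of evaluations can be bounded by*

*(a) $C(\theta+k\Lambda\ln\Lambda)$ for every absolute norm;*

*(b) $C(\theta+(W/\eta)^{2/3})$ for every norm;*

*(c) $C(\theta+\eta^{-2/3})$ for the maximum norm;*

*(d) $C/\eta$ for every norm.*

*Proof.* Apply Lemma 3.3 to each $Y_j$. Summing over the stages, parts (i) and (ii) give, respectively,

$$\sum_jH_j\le M+2\lambda W, \tag{3.5}$$

$$\sum_jH_j\le M+2\lambda\beta_1+2\lambda^2\beta_2^2+C|J|\ln(1+\sqrt M+\lambda)\ln\Lambda. \tag{3.6}$$

(a) Take $M=k+12000\,\theta$ and the profile of Lemma 3.4. Then $M\le C/\eta$ and $\lambda\le2400/(\eta\sqrt k)$. Hence $\lambda\beta_1\le Ck\Lambda$, $\lambda^2\beta_2^2\le Ck$ and $\ln(1+\sqrt M+\lambda)\le C\Lambda$. Use (3.6).

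(b) Take $M=\lceil(W/\eta)^{2/3}\rceil+12000\,\theta$ in (3.5). Then $\lambda W\le C(W/\eta)^{2/3}$. Note that $W\ge\sqrt{2/\pi}$, because $U$ contains a unit vector.

(c) Take $M=\eta^{-2/3}+12000\,\theta$ and the profile $(\emptyset,1,0)$ in (3.6).

(d) Take $M=6000/\eta$ and the profile $(\emptyset,0,1)$ in (3.6).

In each case the stated bound dominates $\ln\Lambda$, and Lemma 3.2 completes the proof. □

**Remark (Riii)** If $\Omega=\mathbb R^n$, then $\nu=0$. The vector $\nu$ can also be dropped if the norm is absolute, $\Omega=\mathbb R^n_+$, and $F_i(x)\le0$ whenever $x_i=0$. Indeed, then $|F_i(z)|\le|F_i(z)+\nu_i|$ for all $i$. Problems 1–5 of [2] satisfy this sign condition. For general $\Omega$ the vector $\nu$ cannot be dropped, as Theorem 4.1 below shows for $\Omega=x_0+2DB$.

# 4 Lower Bounds and Examples

In this section $\Omega=\mathbb R^n$, $x_0=0$, and $\|\cdot\|_X$ is any norm satisfying (1.2). A method makes at most $N$ adaptive evaluations, anywhere in $\mathbb R^n$. It is *correct* if, for every $F$ satisfying (Ai)-(Aii), it returns $z$ with $\|z\|\le R$ and $\|F(z)\|_X\le\varepsilon$ with probability at least $2/3$. We treat $z$ as query number $N+1$.

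The first construction starts from a contracting chain of the kind used in [14], hidden by a random frame as in [17]. We add one coordinate whose residual can be cancelled only by finding the zero of the chain or by moving far.

**Theorem 4.1.** *A correct method has $N\ge\theta/648-2$ if it is deterministic and $n\ge\theta$, or if it is randomized and $n\ge\theta^4$.*

*Proof.* Suppose $N<\theta/648-2$. Let $m$ be the largest even integer not exceeding $\theta/324$. Then $N+1\le m/2$.

Take a unit vector $u_0\in U$, so that $\|v\|_X\ge|\langle u_0,v\rangle|$ for all $v$. Write points as $(p,y)\in u_0^\perp\times\mathbb R$. Let $u_1,\dots,u_m$ be orthonormal in $u_0^\perp$, and let $\Pi$ be the projection onto the ball of radius $D$ in that space. Put $\alpha=D/\sqrt m$, $\tau=\alpha/(10m)$, $q=1-1/m$ and

$$G(p)=\alpha u_1+q\sum_{i=1}^{m-1}\big(\langle u_i,\Pi p\rangle-\tau\big)_+u_{i+1}.$$

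This map is a $q$-contraction. Define $c_1=\alpha$ and $c_{i+1}=q(c_i-\tau)$. For $i\le m$,

$$c_i-\tau\ge q^{i-1}\alpha-i\tau\ge\alpha(e^{-1}-\tfrac1{10})>\alpha/4,$$

and $c_i\le\alpha$. So $p^*=\sum_ic_iu_i$ has norm at most $D$ and is the fixed point of $G$. Set

$$F(p,y)=\Big(\frac L4\big(p-G(p)\big),\ \ 3\varepsilon\min\Big\{1,\frac{6\|\Pi p-p^*\|}{D}\Big\}+\frac\varepsilon R\,y\Big). \tag{4.1}$$

Then $F(p^*,0)=0$. For two points differing by $(\Delta p,\Delta y)$, the inner product in the definition of monotonicity is at least

$$\frac L{4m}\|\Delta p\|^2-\frac{18\varepsilon}{D}\|\Delta p\|\,|\Delta y|+\frac\varepsilon R|\Delta y|^2 .$$

This is nonnegative because $324m\le\theta$. The Lipschitz constant is at most $L/2+18\varepsilon/D+\varepsilon/R$, which is at most $L$ because $\theta\ge648$. Thus (Ai)-(Aii) hold.

Consider an auxiliary run. Its answer to the query $(p_t,y_t)$ is given by (4.1), with the sum in $G$ restricted to $i<t$ and the minimum replaced by $1$. In this run, $p_t$ depends only on $u_1,\dots,u_{t-1}$ and on the randomness of the method. Suppose that

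$$\langle u_i,\Pi p_t\rangle\le\tau\qquad\text{for all }t\le N+1\text{ and }t\le i\le m. \tag{4.2}$$

Then the omitted terms of $G$ vanish. The coordinates $i>m/2$ give

$$\|\Pi p_t-p^*\|\ge\sqrt{m/2}\;\alpha/4>D/6 .$$

Hence the auxiliary run is the true run. If its output has norm at most $R$, the last component of $F$ there is at least $3\varepsilon-\varepsilon$, and the method fails.

For a deterministic method, choose $u_t$ after the $t$th query, orthogonal to $p_1,\dots,p_t$ and to the earlier $u_i$. Choose the remaining $u_i$ orthogonal to all queries. This is possible because $n-1\ge3m/2$, and it ensures (4.2).

For a randomized method, choose the frame uniformly at random. Given $u_1,\dots,u_{t-1}$, each $u_i$ with $i\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. The spherical cap bound shows that (4.2) fails with probability at most

$$m^2\exp\big(-(n-m)/(200m^3)\big).$$

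This is at most $1/2$, since $n\ge\theta^4\ge401m^4$. So for some frame the method succeeds with probability at most $1/2$. □

The second bound conditions a random matrix on the answers seen so far, as in [3]. The information that remains hidden is the sign of a determinant.

**Theorem 4.2.** *For every $n$ and $R$, a correct randomized method has $N\ge k/100-3$.*

*Proof.* Suppose not, and put $m=\lfloor k/100\rfloor$. Then $m\ge3$, $N+1<m$ and $b_m\ge b_k\ge100m\eta$. Take an $m$-dimensional subspace $E$ on which $\|v\|_X\ge b_m\|v\|$, and a unit vector $f\in E$. For an orthogonal map $Q$ of $E$, define

$$F_Q(x)=\frac L2\big((I-Q)P_Ex-\beta f\big),\qquad\beta=\frac D{5\sqrt m}.$$

This map is monotone and $L$-Lipschitz, and takes values in $E$. Let $O_\pm$ be the component of the orthogonal group of $E$ on which $\det(-Q)=\pm1$, with its uniform measure.

Every $Q\in O_-$ has eigenvalue $1$. Choose $u$ uniformly from the unit sphere of that eigenspace. By invariance under conjugation, $u$ is uniform on the unit sphere of $E$. The density of $\langle u,f\rangle$ is at most $\sqrt{m/(2\pi)}$, so

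$$|\langle u,f\rangle|>\frac1{10\sqrt m} \tag{4.3}$$

with probability at least $9/10$. Since $u$ is orthogonal to the range of $I-Q$, (4.3) implies

$$\|F_Q(x)\|_X\ge b_m\,\frac{L\beta}{2}\,|\langle u,f\rangle|>\frac{b_mLD}{100m}\ge\varepsilon\qquad\text{for all }x .$$

Thus on $O_-$ the output passes the residual test with probability at most $1/10$.

Now let $Q$ be uniform on $O_+$, and let $V=I-2ff^{T}$. Then $VQ$ is uniform on $O_-$. Choose its fixed unit vector $u$ as above. From $Qu=Vu$ we obtain $(I-Q)u=2\langle u,f\rangle f$. Hence $\beta u/(2\langle u,f\rangle)$ is a zero of $F_Q$, and under (4.3) its norm is at most $D$. Thus on $O_+$ a correct method passes the residual test with probability at least $\frac9{10}\cdot\frac23=\frac35$.

Finally, let $Q$ be uniform on the whole group. The $N+1$ answers reveal $Q$ only on the span $E_0$ of the projected queries, and $\dim E_0<m$. By induction on the queries, the restriction of $Q$ to $E\cap E_0^\perp$ is, conditionally on the answers, a uniformly distributed isometry onto $E\cap(QE_0)^\perp$. So $\det Q$ is independent of the queries and answers. These determine whether the residual test is passed, so its probability is the same on $O_+$ and $O_-$. This is a contradiction. □

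**Corollary 4.3.** *Let $0<\varepsilon\le LD$, $R\ge2D$ and $n\ge\theta$. The lower bound in (1.4) holds for every norm satisfying (1.2), and the upper bound holds for every such norm that is absolute.*

*Proof.* Combine Theorems 3.5(a), 4.1 and 4.2. □

We now return to projection methods. A hyperplane projection step never increases the distance to $x^*$, whatever the search direction. So all iterates lie in $x_0+2DB$. Take $R=2D$ and $n\ge LD/\varepsilon$ in Theorem 4.1. In the worst case, the method of [2], like every deterministic method of this type, needs at least $LD/(1296\varepsilon)-2$ evaluations before an iterate passes the test, **whichever norm is used**.

The proof used only one component of $F$. Within the ball $x_0+2DB$, making that one component small therefore has the same worst-case order, $LD/\varepsilon$, as making the whole vector small.

**Example 1 (componentwise tolerances).** Suppose the test is $|F_i(z)|\le\varepsilon_i$ for all $i$, with $\varepsilon=\varepsilon_1\le\dots\le\varepsilon_n$. The norm is $\max_i\varepsilon|v_i|/\varepsilon_i$, and

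$$b_m=\varepsilon\,(\varepsilon_1^2+\dots+\varepsilon_m^2)^{-1/2}.$$

The first $m$ coordinates give the lower bound on $b_m$. For the upper bound, every $m$-dimensional section of the unit box of this norm has a vertex at which at least $m$ coordinates are extreme. Hence

$$k=\max\{m\le n:\ m^2(\varepsilon_1^2+\dots+\varepsilon_m^2)\le L^2D^2\}.$$

For $\varepsilon_i=\varepsilon i^{\alpha}$, with $\alpha\ge0$ fixed and $n\ge1/\eta$, this has order $\eta^{-2/(3+2\alpha)}$.

**Example 2 (the test used in [2]).** For the maximum norm and $n\ge LD/\varepsilon$, Example 1 gives $k=\lfloor\eta^{-2/3}\rfloor$. By Theorem 3.5(c) there is no logarithmic gap:

$$1+N_X(\varepsilon,R)\ \asymp\ \frac{LD^2}{R\varepsilon}+\Big(\frac{LD}{\varepsilon}\Big)^{2/3}.$$

The full saving is available exactly when $R$ is at least of order $D(LD/\varepsilon)^{1/3}$.

**Example 3 (spectral norm).** On $d\times d$ matrices the spectral norm is not absolute, but $W\le2\sqrt d$. Matrices supported on $l$ columns show that $b_{dl}\ge l^{-1/2}$. If $d^{-5/2}\le\eta\le d^{-1}$, taking $l=\lfloor(d\eta)^{-2/3}\rfloor$ gives $k\ge\frac12d^{1/3}\eta^{-2/3}$. If also $d^2\ge\theta$, Theorem 3.5(b) matches the lower bound:

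$$1+N_X(\varepsilon,R)\ \asymp\ \theta+d^{1/3}\eta^{-2/3}.$$

# 5 Conclusions

For Lipschitz monotone equations on $\mathbb R^n$ with $n\ge LD/\varepsilon$, the cost of an absolute-norm stopping test has two parts, up to logarithms. One depends on the norm, through its Bernstein numbers. The other, $LD^2/(R\varepsilon)$, is the same for all norms and depends on how far the method may move. Projection methods stay close to the solution, so the second part keeps them at order $LD/\varepsilon$ or worse in the worst case.

Three points remain open:

- We have not closed the factor $\Lambda\ln\Lambda$ in (1.4). It cannot be removed entirely, since for $n=1$ we have $k=1$, while the usual bisection argument requires order $\Lambda$ evaluations for small $\eta$.
- We do not know a matching formula for all norms that are not absolute.
- Algorithm 1 establishes a complexity bound with large constants. It is not proposed as a practical solver, and we report no experiments.
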